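# RISKY DESIGN GAMES AND EXISTENCE OF INVESTMENT EQUILIBRIA IN INCOMPLETE RISK MARKETS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ralph and Smeers showed that when risk averse investors trade in a complete risk market, their equilibrium problem reduces to a Nash game between risk neutral investors and a system risk agent who chooses the probabilities. We extend this reduction to every closed subspace of tradable risks in $L_p$, $1\le p\le\infty$. We assume real valued convex risk measures, compact convex design sets, and continuous costs that are convex in each agent's own design. The game is solvable exactly when the agents have admissible probabilities that agree on the tradable risks. Its solutions give the designs and prices at which the market clears with arbitrarily small regret. Exact equilibria exist for all data satisfying an interiority condition if and only if the subspace is reflexive.

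We then let the payoffs of finitely many securities depend on the designs. Under a condition that excludes unbounded trades, equilibria exist for a dense set of shifts of the payoffs, and for almost all shifts if there are finitely many scenarios and the data are o-minimal. The last conclusion fails for $C^\infty$ data. Using a Nikodym set, we construct three-agent problems that have an equilibrium for only an arbitrarily small fraction of the endowments and shifts of norm at most one.

**Key words.** risky design game, incomplete market, risk measure, reflexivity, endogenous payoffs, Nikodym set

**AMS subject classifications.** 91A15, 91B30, 91B50

## 1. Introduction

Each of $N$ agents selects a design $x_i\in X_i$, such as the capacities of its plants, and thereby acquires an uncertain cost $\Xi_i(x_i,x_{-i})$ in a space $\mathcal Z$ of random variables. It values uncertain costs by a convex risk measure $r_i$, and it hedges them with securities from a closed subspace $\mathcal W\subset\mathcal Z$, which we call the market. Facing a price $P\in\mathcal W^*$ and the other designs $x_{-i}$, it solves

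$$\min_{x_i\in X_i,\;W_i\in\mathcal W}\ P[W_i]+r_i\big(\Xi_i(x_i,x_{-i})-W_i\big).\tag{1}$$

The trades are *balanced* when

$$\sum_{i=1}^N W_i=0.\tag{2}$$

**Definition 1** (see [17]). *A risky design equilibrium is a triple $(x,W,P)$ that satisfies (2) and solves (1) for every $i$.*

The main theorem of Ralph and Smeers [17, Theorem 8] concerns the complete market $\mathcal W=\mathcal Z$, with $p<\infty$ and directionally differentiable costs. It says that every equilibrium solves a Nash game in which the designers are risk neutral and one extra player selects their common probability density. The converse holds if optimal trades exist, and the game is solvable if the extra player's strategy set is closed. For incomplete markets, [17] leaves the conversion to a Nash game open. It proves existence there only for finitely many scenarios and coherent risk measures (CRMs) that satisfy an interiority condition [17, Theorem 12].

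Our game lets the extra player hand a different density to each designer, provided that these densities price the market in the same way. Writing $r_i^*$ for the convex conjugate, put

$$\mathcal D_{\mathcal W}:=\{(\Pi_1,\dots,\Pi_N):\ r_i^*(\Pi_i)<\infty\text{ for all }i,\ \ \Pi_1|_{\mathcal W}=\dots=\Pi_N|_{\mathcal W}\}.$$

**Definition 2.** *The risky design game for $\mathcal W$ is the Nash game in which designer $i$ solves*

$$\min_{x_i\in X_i}\ \Pi_i[\Xi_i(x_i,x_{-i})]\tag{3}$$

*and the system risk agent solves*

$$\max_{\Pi\in\mathcal D_{\mathcal W}}\ \sum_{i=1}^N\big(\Pi_i[\Xi_i(x)]-r_i^*(\Pi_i)\big).\tag{4}$$

For $\mathcal W=\mathcal Z$ this is the game of [17].

Section 3 gives necessary and sufficient conditions for a fixed market. Theorem 1 identifies the solutions of the game for every $\mathcal W$ and shows that one exists if and only if $\mathcal D_{\mathcal W}\neq\emptyset$. It needs none of completeness, differentiability, closedness, or $p<\infty$. Theorem 2 shows that the interiority condition of [17] guarantees an exact equilibrium precisely in the reflexive markets.

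Section 4 lets a finite dimensional market depend on the designs, under a condition that excludes unbounded trades. Equilibria can then fail to exist, and Theorem 3 shows in what sense they usually do exist. Theorem 4 marks the limit of that result. Existence for almost all payoffs holds for real analytic costs, given semialgebraic remaining data, but it can fail for $C^\infty$ costs.

### 1.1. Motivation and related literature

Electricity investors hedge with a few contracts, and the payoffs of these contracts depend on spot prices and hence on installed capacity. Incomplete markets and endogenous payoffs are therefore the practical case [15]. Finite scenario capacity models with incomplete risk trading are analyzed in [1, 14]. The second of these papers uses a stochastic Nash game framework and proves existence for its power market models. A multistage theory on scenario trees is given in [8].

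For fixed endowments, the duality behind (4) is known in several settings; see [2, 5]. The closest statement is [13, Theorem 3], which derives (4) for CRMs and markets generated by a sub-$\sigma$-algebra, assuming that optimal trades exist. We combine this duality with the device of Nikaidô and Isoda [16]. The necessity part of Theorem 2 uses James's theorem [12], as in classical nonexistence results for best approximations.

Hart [9] discovered that a drop in the rank of endogenous payoffs can destroy equilibrium. Duffie and Shafer [7] proved that smooth exchange economies nevertheless have equilibria for almost all endowments and payoffs. We borrow their idea of treating the market subspace as an unknown, together with the fixed point theorem of [10, 11]. The use of o-minimality in place of smoothness goes back to Blume and Zame [3]. Theorem 4 shows that the conclusion of [7] does not carry over to smooth design games. Its geometric input is a theorem of Chang and Csörnyei [4].

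### 1.2. Notation and standing assumptions

The space $\mathcal Z$ is $\mathbb R^K$ or $L_p$, $1\le p\le\infty$, over a nontrivial finite measure space. Its order is $\preceq$, the constant one is $\mathbb 1$, and $Y^\pm$ are the positive and negative parts of $Y$. Let
$$\mathcal P:=\{\Pi\in\mathcal Z^*:\ \Pi\succeq0,\ \Pi[\mathbb 1]=1\}.$$
Its elements are probability densities if $p<\infty$ and finitely additive probabilities if $p=\infty$. The letters $x,Z,W,\Xi$ without subscripts denote lists over the agents, and $X:=\prod_iX_i$.

The following assumptions hold throughout.

1. Each $r_i:\mathcal Z\to\mathbb R$ is convex and monotone, and $r_i(Y+\alpha\mathbb 1)=r_i(Y)+\alpha$. It is a CRM if it is also positively homogeneous.
2. Each $X_i\subset\mathbb R^{n_i}$ is nonempty, compact, and convex.
3. Each $\Xi_i:X\to\mathcal Z$ is continuous, and convex in $x_i$ with respect to $\preceq$.

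Each $r_i$ is then continuous and $\operatorname{dom}r_i^*\subset\mathcal P$ [19]. For a CRM, $r_i^*$ is the indicator function of its risk set $\mathcal D_i$.

## 2. Tools for incomplete risk markets

### 2.1. The system risk function

Let $M_{\mathcal W}$ be the space of balanced lists in $\mathcal W^N$, and define

$$R(Z):=\sum_i r_i(Z_i),\qquad v_{\mathcal W}(Z):=\inf_{W\in M_{\mathcal W}}R(Z-W).\tag{5}$$

We use the following standard fact [18]. Let $f$ be a convex function on a Banach space that lies below a continuous real function and is finite at one point. Then $f$ is finite and continuous everywhere, $f(Z)=\max_\Pi(\Pi[Z]-f^*(\Pi))$, and the maximizers form $\partial f(Z)$.

**Lemma 1.** *The function $v_{\mathcal W}$ is finite at some point if and only if $\mathcal D_{\mathcal W}\ne\emptyset$. In that case it is finite, continuous, convex, and monotone. Moreover, (4) has optimal value $v_{\mathcal W}(\Xi(x))$ and solution set $\partial v_{\mathcal W}(\Xi(x))$.*

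*Proof.* The function $v_{\mathcal W}$ is convex and monotone, and $v_{\mathcal W}\le R$. Its conjugate is
$$v_{\mathcal W}^*(\Pi)=\sum_i r_i^*(\Pi_i)+\sup_{W\in M_{\mathcal W}}\sum_i\Pi_i[W_i].$$
The supremum is $0$ if the $\Pi_i$ agree on $\mathcal W$ and $\infty$ otherwise. Hence $\operatorname{dom}v_{\mathcal W}^*=\mathcal D_{\mathcal W}$. Any point of this set gives an affine minorant of $v_{\mathcal W}$. The remaining claims follow from the fact above. ∎

### 2.2. Optimality without differentiability

The next lemma takes the place of the chain rule in [17].

**Lemma 2.** *Let $f$ be a continuous, convex, monotone function on a Banach lattice $\mathcal Y$. Let $C$ be a convex set and $G:C\to\mathcal Y$ be convex with respect to the order. Then $\bar y$ minimizes $f\circ G$ on $C$ if and only if it minimizes $\Pi\circ G$ on $C$ for some $\Pi\in\partial f(G(\bar y))$.*

*Proof.* Sufficiency is the subgradient inequality. For necessity, the set $S=G(C)+\mathcal Y_+$ is convex, and by monotonicity $G(\bar y)$ minimizes $f$ on $S$. Since $f$ is continuous, the subdifferential sum rule gives $\Pi\in\partial f(G(\bar y))$ with $\Pi[Y-G(\bar y)]\ge0$ for all $Y\in S$. ∎

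When $\mathcal D_{\mathcal W}\ne\emptyset$, define
$$\phi_{\mathcal W}(y,x):=v_{\mathcal W}\big(\Xi_1(y_1,x_{-1}),\dots,\Xi_N(y_N,x_{-N})\big),\qquad x,y\in X.$$
By Lemma 1 this function is continuous, and convex in $y$.

**Lemma 3.** *Let $\mathcal D_{\mathcal W}\ne\emptyset$. The risky design game has a solution with designs $x$ if and only if $x$ minimizes $\phi_{\mathcal W}(\cdot,x)$ on $X$.*

*Proof.* By Lemma 2, the second condition says that $x$ minimizes $y\mapsto\sum_i\Pi_i[\Xi_i(y_i,x_{-i})]$ for some $\Pi\in\partial v_{\mathcal W}(\Xi(x))$. This minimization separates into the problems (3), and the inclusion is equivalent to (4) by Lemma 1. ∎

### 2.3. Fixed points

Let $\mathbb G$ be the Grassmannian of $J$-dimensional subspaces of $\mathbb R^m$, where $1\le J<m$.

**Lemma 4.** *Let $C$ be a nonempty compact convex set in a Euclidean space.*

1. [16] *If $\phi(y,x)$ is continuous on $C\times C$ and convex in $y$, then some $x\in C$ minimizes $\phi(\cdot,x)$.*
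2. *Let $\phi(y,x,\ell)$ be continuous on $C\times C\times\mathbb G$ and convex in $y$, and let $a_1,\dots,a_J:C\to\mathbb R^m$ be continuous. Then there is $(x,\ell)$ such that $x$ minimizes $\phi(\cdot,x,\ell)$ and every $a_j(x)$ lies in $\ell$.*

*Proof.* The minimizer of $\phi+|y-x|^2$ over $y\in C$ is unique, so it depends continuously on the remaining variables. If it equals $x$, then $x$ minimizes $\phi$, because $\phi$ is convex and the added term has zero gradient at $x$. Apply Brouwer's theorem for part 1 and Theorem 5 of the appendix for part 2. ∎

## 3. Equilibria and games in a fixed market

### 3.1. Reformulation as a Nash game

Given $x\in X$ and $P\in\mathcal W^*$, let $\mu_i\in[-\infty,\infty)$ be the infimal value of (1). For balanced trades the payments $P[W_i]$ cancel. The total amount by which the agents miss their optimal values is therefore the *regret*

$$\Delta(x,W,P):=R(\Xi(x)-W)-\sum_i\mu_i\ \in[0,\infty].\tag{6}$$

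Equilibria are the triples with $W\in M_{\mathcal W}$ and zero regret.

**Theorem 1.** *Let $\mathcal W$ be any closed subspace of $\mathcal Z$.*

1. *For $x\in X$ and $P\in\mathcal W^*$ the following are equivalent:*

   A. $\inf_{W\in M_{\mathcal W}}\Delta(x,W,P)=0$.

   B. *The risky design game has a solution $(x,\Pi)$ with $\Pi_i|_{\mathcal W}=P$ for all $i$.*
2. *A triple $(x,W,P)$ is a risky design equilibrium if and only if* B *holds and $W$ attains the infimum in (5) for $Z=\Xi(x)$.*
3. *The risky design game has a solution if and only if $\mathcal D_{\mathcal W}\ne\emptyset$.*

Taking $\mathcal W=\mathcal Z$ recovers [17, Theorem 8]. Part 3 is stronger even in that case. For instance, it covers the penalty $r_i^*(\Pi)=-\sum_\omega\log\Pi_\omega$ on $\mathcal P\subset\mathbb R^K$, whose domain is not closed.

*Proof.* Write $Z=\Xi(x)$. Suppose B holds. For $y_i\in X_i$ and $V\in\mathcal W$, Fenchel's inequality and (3) give
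$$P[V]+r_i(\Xi_i(y_i,x_{-i})-V)\ \ge\ \Pi_i[\Xi_i(y_i,x_{-i})]-r_i^*(\Pi_i)\ \ge\ \Pi_i[Z_i]-r_i^*(\Pi_i).$$
Take infima and sum over $i$. By Lemma 1, $\sum_i\mu_i\ge v_{\mathcal W}(Z)>-\infty$. Since regret is nonnegative, A follows from (6).

Suppose A holds. Then each $\mu_i$ is finite and $\sum_i\mu_i=v_{\mathcal W}(Z)$. Define
$$\rho_i(Y):=\inf_{V\in\mathcal W}\big(P[V]+r_i(Y-V)\big).$$
This function is convex and monotone, with $\rho_i\le r_i$ and $\rho_i(Z_i)\ge\mu_i$. It is therefore finite and continuous. Testing with balanced trades gives $\sum_i\rho_i(Z_i)\le v_{\mathcal W}(Z)$, so $\rho_i(Z_i)=\mu_i$ for every $i$. Thus $x_i$ minimizes $\rho_i(\Xi_i(\cdot,x_{-i}))$.

By Lemma 2, $x_i$ solves (3) for some $\Pi_i\in\partial\rho_i(Z_i)$. The number
$$\rho_i^*(\Pi_i)=r_i^*(\Pi_i)+\sup_{V\in\mathcal W}\big(\Pi_i[V]-P[V]\big)$$
is finite. Hence $\Pi_i|_{\mathcal W}=P$ and $\rho_i^*(\Pi_i)=r_i^*(\Pi_i)$. It follows that $\Pi\in\mathcal D_{\mathcal W}$ and
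$$\sum_i\big(\Pi_i[Z_i]-r_i^*(\Pi_i)\big)=\sum_i\rho_i(Z_i)=v_{\mathcal W}(Z).$$
So $\Pi$ solves (4), which proves B.

An equilibrium satisfies A, and under A the regret equals $R(Z-W)-v_{\mathcal W}(Z)$. This proves part 2. In part 3 necessity is clear, and sufficiency follows from Lemmas 3 and 4. ∎

### 3.2. The markets that have exact equilibria

It remains to decide when the infimum in (5) is attained.

**Definition 3.** *The risk measures satisfy the interiority condition if there is $\Pi_0\in\mathcal P$ such that every $r_i^*$ is bounded above on a norm neighborhood of $\Pi_0$ relative to $\mathcal P$.*

For CRMs this says that $\bigcap_i\mathcal D_i$ has interior relative to $\mathcal P$, which is the hypothesis used in [17, Corollary 2 and Theorem 12].

**Theorem 2.** *For a closed subspace $\mathcal W$ of $\mathcal Z$ the following are equivalent:*

1. *$\mathcal W$ is a reflexive Banach space.*
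2. *For every $N$ and all data satisfying the interiority condition, the risky design game is solvable, and every solution extends to a risky design equilibrium with the same designs and price.*
3. *A risky design equilibrium exists whenever $N=2$, the costs do not depend on the designs, and the agents use CRMs satisfying the interiority condition.*

Thus [17, Theorem 12] extends to convex risk measures and to every market in $L_p$ with $1<p<\infty$. On the other hand, the complete market in an infinite dimensional $L_1$ is not reflexive. The interiority alternative in [17, Corollary 2], read in the norm topology, therefore fails for $p=1$.

*Proof.* $1\Rightarrow2$. Since $(\Pi_0,\dots,\Pi_0)\in\mathcal D_{\mathcal W}$, Theorem 1 reduces the claim to attainment in (5).

For $Y\in\mathcal Z$ put $\hat Y=Y-\Pi_0[Y]\mathbb 1$. Let $\zeta$ be a subgradient at $\hat Y$ of the monotone sublinear function $\|(\cdot)^+\|$. Then $\zeta\succeq0$, $\|\zeta\|\le1$, and $\zeta[\hat Y]=\|\hat Y^+\|$. For a small $\delta>0$ independent of $Y$, the functional $\Pi_0+\delta(\zeta-\zeta[\mathbb 1]\Pi_0)$ lies in the relative neighborhood of Definition 3. Hence there is a constant $c$ such that
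$$r_i(\hat Y)\ge\delta\|\hat Y^+\|-c\quad\text{for all }i\text{ and }Y.$$

If $W$ is balanced, then so is $\hat W$, and $R(W)=R(\hat W)$. Also $\hat W_i^-\preceq\sum_{j\ne i}\hat W_j^+$, so $\|\hat W_i\|\le\sum_j\|\hat W_j^+\|$. Therefore

$$R(W)\ge\delta\max_i\|\hat W_i\|-Nc\quad\text{for balanced }W.\tag{7}$$

Convexity gives

$$R(Z-W)\ge2R(-W/2)-R(-Z).\tag{8}$$

So $\hat W^k$ is bounded along any minimizing sequence $W^k$ for (5). If $\mathbb 1\in\mathcal W$, replace $W^k$ by $\hat W^k$, which does not change the objective. Otherwise $W^k$ is itself bounded, because $|\Pi_0[W_i^k]|\operatorname{dist}(\mathbb 1,\mathcal W)\le\|\hat W_i^k\|$. In both cases reflexivity gives a weakly convergent subsequence. Its limit is optimal since $R$ is weakly lower semicontinuous.

$2\Rightarrow3$ is immediate.

$3\Rightarrow1$. Suppose $\mathcal W$ is not reflexive. Choose $e_1,e_2\in\mathcal W$ with $\mathbb 1,e_1,e_2$ linearly independent, and choose $s_0,s_1,s_2\in\mathcal Z^*$ biorthogonal to these three vectors. If $\mathbb 1\notin\mathcal W$, take $s_0$ to vanish on $\mathcal W$. The projection
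$$TY:=Y-s_0[Y]\mathbb 1-s_1[Y]e_1-s_2[Y]e_2$$
maps $\mathcal W$ onto a closed subspace of finite codimension in $\mathcal W$, which is again not reflexive. The set
$$C:=\{Y\in T\mathcal W:\ \|Y^+\|\le1,\ \|Y^-\|\le1\}$$
is the unit ball of an equivalent norm on $T\mathcal W$. James's theorem [12] says that every nonreflexive Banach space has a continuous linear functional that does not attain its norm. Together with the Hahn–Banach theorem, it gives $f\in\mathcal Z^*$ whose supremum over $C$ equals $1$ and is not attained.

Define
$$\begin{aligned}
g_1(Y)&:=|s_1[Y]|+2|s_2[Y]|+\big(\|(TY)^+\|-s_1[Y]\big)^+,\\
g_2(Y)&:=2|s_1[Y]|+|s_2[Y]|+\big(\|(TY)^+\|-s_2[Y]\big)^++\big(s_2[Y]+f[TY]\big)^+.
\end{aligned}$$
These functions are sublinear and unchanged by adding constants to $Y$. Let $\zeta=|s_0|+|s_1|+|s_2|+|f|$, with moduli taken in the lattice $\mathcal Z^*$, and let $\Pi_0=\zeta/\zeta[\mathbb 1]\in\mathcal P$. For $Y\succeq0$, each of the four functionals is at most $\zeta[Y]$ in absolute value at $Y$, and
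$$T(-Y)\preceq\zeta[Y]\,(\mathbb 1+|e_1|+|e_2|).$$
So there is $c>0$ with $g_i(-Y)\le c\,\Pi_0[Y]$ for all $Y\succeq0$. The sublinear function $\Pi_0+g_i/c$ is then nonpositive on the negative cone. It is therefore monotone, and hence a CRM. Put
$$r_i(Y):=\max\Big\{\Pi_0[Y]+g_i(Y)/c,\ \ \sup\{\Pi[Y]:\Pi\in\mathcal P,\ \|\Pi-\Pi_0\|\le\delta\}\Big\},$$
where $\delta>0$ satisfies $\delta(\|e_i\|+2)\le1/c$ for $i=1,2$. These are CRMs that satisfy the interiority condition.

Let $\Xi_i\equiv e_i$. After balanced trades the agents hold $e_1+V$ and $e_2-V$ for some $V\in\mathcal W$. The first two terms of each $g_i$ give
$$g_1(e_1+V)+g_2(e_2-V)\ge2+|s_1[V]|+|s_2[V]|.$$
If $s_1[V]=s_2[V]=0$ and $Y=TV$, the left side equals
$$2+(\|Y^+\|-1)^++(\|Y^-\|-1)^++(1-f[Y])^+,$$
which exceeds $2$ by the choice of $f$. The total risk therefore always exceeds $\Pi_0[e_1+e_2]+2/c$.

For $V\in C$ we have $\|V\|\le2$, and both $g_1(e_1+V)$ and $g_2(e_2-V)$ are at least $1$. By the choice of $\delta$, the first term attains the maximum that defines each $r_i$. Letting $f[V]\to1$ within $C$, we see that the total risk tends to $\Pi_0[e_1+e_2]+2/c$. So the infimum in (5) is not attained, and by Theorem 1 there is no equilibrium. ∎

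## 4. Securities whose payoffs depend on the designs

### 4.1. The model

Fix a finite dimensional space $\mathcal W_0\ni\mathbb 1$ of exogenous securities and an integer $J\ge1$. For $S\in\mathcal Z^J$ let
$$L(S):=\mathcal W_0+\operatorname{span}\{S_1,\dots,S_J\}.$$
Given continuous payoffs $A:X\to\mathcal Z^J$, the market at the designs $x$ is $\mathcal W(x):=L(A(x))$. An *equilibrium* is now a triple $(x,W,P)$ that satisfies Definition 1 with $\mathcal W=\mathcal W(x)$. Agents thus take payoffs as given, just as they do prices, and positions are not bounded.

Parts 1 and 2 of Theorem 1 apply with $\mathcal W=\mathcal W(x)$. The game becomes a generalized Nash game, because the feasible set in (4) now depends on $x$.

Throughout this section we assume a no-arbitrage condition in the spirit of [20]:

$$\sup_{t>0}R(tW)=\infty\quad\text{for every balanced }W\in\mathcal Z^N\text{ with a nonconstant entry.}\tag{9}$$

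By (7), the interiority condition implies (9). Condition (9) also holds in every $L_p$ when the agents use conditional value at risk (CVaR), at levels in $(0,1)$, under a common probability. Indeed, CVaR exceeds the mean on every nonconstant outcome.

**Lemma 5.** *Assume (9). For every finite dimensional market $L\ni\mathbb 1$, the infimum defining $v_L(Z)$ is attained. For each $k$, the function $(S,Z)\mapsto v_{L(S)}(Z)$ is continuous on $\{S:\dim L(S)=k\}\times\mathcal Z^N$.*

*Proof.* Let $\mathbb 1,T_1,\dots,T_q$ be a basis of $L$. Balanced constants do not affect $R$. So $v_L(Z)$ is the infimum of
$$h(T,Z,\theta):=\sum_i r_i\Big(Z_i-\sum_j\theta_{ij}T_j\Big)$$
over the finite dimensional space of portfolios with $\sum_i\theta_i=0$.

By (8) and (9), the convex function $h(T,Z,\cdot)$ is unbounded above on every ray from $0$, so its sublevel sets are bounded. Choose a sphere centered at $0$ on which $h(T,Z,\cdot)>h(T,Z,0)$. By compactness this inequality persists for nearby $(T,Z)$. By convexity the minimization can then be restricted to the enclosed ball, which gives attainment and continuity in $(T,Z)$.

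Finally, on the set where $\dim L(S)=k$, a basis of $L(S)$ is given locally by a fixed basis of $\mathcal W_0$ and a fixed selection of the entries of $S$. ∎

Theorem 1 and Lemmas 1, 3, and 5 now give the criterion

$$x\text{ is an equilibrium design}\iff x\text{ minimizes }\phi_{\mathcal W(x)}(\cdot,x)\text{ on }X.\tag{10}$$

The following example shows Hart's phenomenon [9] in this model. We reuse it in section 4.3.

**Example 1.** Let $\mathcal Z=\mathbb R^3$, $\mathcal W_0=\mathbb R\mathbb 1$, and $H=\mathbb 1^\perp$. Let $Q$ be the orthogonal projection onto $H$, let $D_0$ be the closed unit disc of $H$, and let $\bar Y$ be the mean of the entries of $Y$. Take
$$r_i(Y)=\bar Y+\tfrac13\sqrt{1+|QY|^2}\quad(i<N),\qquad r_N(Y)=\bar Y.$$
These are risk measures, since their gradients are probability vectors, and they satisfy (9). If $L\ni\mathbb 1$ and $Q_L$ is the orthogonal projection onto $L^\perp\subset H$, then

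$$v_L(Z)=\sum_i\bar Z_i+\tfrac13\sum_{i<N}\sqrt{1+|Q_LZ_i|^2}.\tag{11}$$

Suppose an agent $i<N$ chooses $u\in D_0$ at cost $e+u+\frac12|u|^2\mathbb 1$, where $|e|\le1$. By (10), its equilibrium choice minimizes $\frac12|u|^2+\frac13s$, where $s=\sqrt{1+|Q_L(e+u)|^2}$. The stationarity condition on $H$ is $u=-Q_L(e+u)/(3s)$. It gives $u=-Q_Le/(1+3s)$, which lies in $D_0$, and $1\le s\le\sqrt2$. Hence

$$u=-\tau Q_Le\quad\text{for some }\tau\in[\tfrac16,\tfrac14].\tag{12}$$

Now take $N=2$, $\Xi_2=0$, $Qe\ne0$, and one security with payoff $A(x)=u$. If $u\ne0$, then $u\in L$, whereas (12) gives $u\in L^\perp$. If $u=0$, then $Q_L=Q$, and (12) gives $u\neq0$. So there is no equilibrium.

### 4.2. Existence for generic data

Call the data *tame* if $\mathcal Z=\mathbb R^K$ and all $X_i$, $r_i$, $\Xi_i$, and $A$ are definable in one o-minimal expansion of the real field [6]. This covers semialgebraic data, including CVaR and piecewise polynomial costs. It also covers entropic risk measures, and costs that are real analytic near a semialgebraic $X$.

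**Theorem 3.** *Assume (9). Let $\mathcal B$ be the set of $B\in\mathcal Z^J$ for which the problem with payoffs $A(\cdot)+B$ has an equilibrium.*

1. *If $\dim\mathcal W(x)$ is constant on $X$, then an equilibrium exists.*
2. *$\mathcal B$ is dense in $\mathcal Z^J$. If $\mathcal Z$ is infinite dimensional, then $\mathcal B$ contains an open dense set.*
3. *If the data are tame, then the complement of $\mathcal B$ lies in a closed set of Lebesgue measure zero.*
4. *Fix $X$, $\mathcal W_0$, $J$, and the risk measures. Among all admissible pairs $(\Xi,A)$, those that have an equilibrium include a set that is open and dense in the uniform norm.*

*Proof.* Part 1 follows from Lemma 5, part 1 of Lemma 4, and (10).

*Part 2.* Let $m$ be the codimension of $\mathcal W_0$. Call $S$ *regular* if $\dim(L(S)/\mathcal W_0)=\min\{J,m\}$; this is an open condition. We show that arbitrarily close to any $B$ there is a $B'$ with an equilibrium design $x$ at which $A(x)+B'$ is regular.

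Suppose $m=\infty$. Choose $B_1',\dots,B_J'$ in turn, with $B_j'$ close to $B_j$ and outside the set
$$\Big\{V+\sum_{k<j}\theta_k\big(A_k(x)+B_k'\big)-A_j(x):\ V\in\mathcal W_0,\ \theta\in\mathbb R^{j-1},\ x\in X\Big\}.$$
This is possible because the set is $\sigma$-compact, and so has empty interior by Baire's theorem. Then $A(x)+B'$ is regular for every $x$, and part 1 gives an equilibrium. Since $A(X)$ is compact, the same holds on a neighborhood of $B'$.

Suppose $m<\infty$. If $J<m$, identify a complement of $\mathcal W_0$ with $\mathbb R^m$, and let $a_j(x)$ be the component of $A_j(x)+B_j$ in this complement. Subspaces $\ell\in\mathbb G$ have locally continuous bases, so $\phi_{\mathcal W_0+\ell}(y,x)$ is jointly continuous by Lemma 5. Apply part 2 of Lemma 4 and set $L=\mathcal W_0+\ell$. If $J\ge m$, set $L=\mathcal Z$ and apply part 1 of Lemma 4.

In both cases we obtain $x$ that minimizes $\phi_L(\cdot,x)$, with $A(x)+B\in L^J$ and $\dim(L/\mathcal W_0)=\min\{J,m\}$. The lists $S$ with $L(S)=L$ are dense in $L^J$. Choose one close to $A(x)+B$ and put $B'=S-A(x)$. By (10), $x$ is an equilibrium design for $A+B'$.

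*Part 3.* Existence of an equilibrium is a first order statement about the data, with quantifiers over finite dimensional spaces. So $\mathcal B$ is definable, and by part 2 its complement has empty interior. Such a definable set has dimension less than $JK$, and so does its closure [6].

*Part 4.* We approximate a given pair by one whose neighbors all have equilibria. By the proof of part 2, we may assume that $(\Xi,A)$ has an equilibrium design $x^0$ with $A(x^0)$ regular.

For $\eta>0$, let $\kappa_i(x_i)$ be obtained by moving $x_i$ toward $x_i^0$ through the distance $\min\{\eta,|x_i-x_i^0|\}$. Then $\kappa:X\to X$ is continuous, and it equals $x^0$ on the compact convex set
$$U:=\{x\in X:\ |x_i-x_i^0|\le\eta\text{ for all }i\}.$$
Define
$$\Xi_i'(x):=\Xi_i(x_i,\kappa(x)_{-i})+\eta|x_i-x_i^0|^2\mathbb 1,\qquad A':=A\circ\kappa.$$
This pair is admissible and tends uniformly to $(\Xi,A)$ as $\eta\to0$. For $x\in U$, the function that it contributes to (10) is
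$$\phi'(y,x)=\phi_{\mathcal W(x^0)}(y,x^0)+\eta|y-x^0|^2.$$
Hence $\phi'(y,x)\ge\phi'(x^0,x)+\eta^3$ for $y\in X\setminus U$.

Every pair close enough to $(\Xi',A')$ has regular payoffs on $U$. By Lemma 5 and compactness, its function $\phi''$ is then continuous on $X\times U$ and differs from $\phi'$ there by less than $\eta^3/2$. Lemma 4 gives $x\in U$ that minimizes $\phi''(\cdot,x)$ on $U$. For $y\in X\setminus U$ we have
$$\phi''(y,x)>\phi''(x^0,x)\ge\phi''(x,x).$$
So $x$ satisfies (10). ∎

### 4.3. Smooth data with few equilibria

In view of [7], one might expect part 3 of Theorem 3 to hold for smooth data, at least if the endowments are perturbed as well. It does not. Let $\mathbb B$ be the closed unit ball of $\mathbb R^3$.

**Theorem 4.** *For every $\varepsilon>0$ there is a problem with three scenarios, three agents, $\mathcal W_0=\mathbb R\mathbb 1$, and $J=1$ that has the following properties.*

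1. *The risk measures are those of Example 1, the design sets are discs or products of discs, and $A$ is linear.*
2. *In each scenario, each agent's cost is $C^\infty$ and is strongly convex in its own design.*
3. *The problem with costs $\Xi_i+e_i$ and payoff $A+B$ has no equilibrium for any $(e_1,e_2,e_3,B)$ in a compact subset of $\mathbb B^4$ that has at least the fraction $1-\varepsilon$ of its volume.*

All data other than the costs are semialgebraic here. If the costs were real analytic, Theorem 3 would give an equilibrium for every $(e_1,e_2,e_3)$ and almost every $B$.

The proof rests on a planar lemma that we prove in the appendix. Let $\mathbb P^1$ be the manifold of lines through the origin of the plane $H$, and let $\operatorname{proj}_D$ be the nearest point map onto $D$.

**Lemma 6.** *For every $\varepsilon>0$ there are a compact set $E\subset D_0$ with $\operatorname{area}(D_0\setminus E)<\varepsilon$, a closed disc $D$ of radius greater than $1$ centered at $0$, and a $C^\infty$ map $g:\mathbb P^1\times H\to H$ such that*
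$$z=\operatorname{proj}_D\big(z-g(\ell,z)\big)\quad\Longrightarrow\quad(z+\ell)\cap E\subset\{z\}.$$

*Proof of Theorem 4.* The investments of two agents will reveal which market is open. The remaining decisions will then force a payoff that does not generate that market.

Let $\mathcal E\subset\mathbb B^3$ be a compact set of endowments $(e_1,e_2,e_3)$ on which $Qe_1$ and $Qe_2$ are linearly independent. Its volume can be taken arbitrarily close to that of $\mathbb B^3$. Consider the pairs
$$u=(-\tau_1Q_Le_1,\,-\tau_2Q_Le_2),\qquad e\in\mathcal E,\quad \tau_1,\tau_2\in[\tfrac16,\tfrac14].$$
Those with $L=\mathbb R\mathbb 1$ form a compact set $U_0$ of pairs of rank two. Those with $L=\mathbb R\mathbb 1+\ell$ for some $\ell\in\mathbb P^1$ form a compact set $U_1$ of pairs of rank one.

On the open set where the operator $u_1u_1^\top+u_2u_2^\top$ on $H$ has distinct eigenvalues, let $\ell(u)$ be the eigenline of the smaller one. This map is smooth. Its domain contains $U_1$, where it recovers the line $\ell$ that produced $u$. Choose a smooth function $\chi$ with compact support in this domain, equal to $1$ on $U_1$ and to $0$ on $U_0$. Take $E,D,g$ from Lemma 6 and a point $z^*\in D\setminus D_0$, and define the smooth map
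$$G(u,z):=\chi(u)\,g(\ell(u),z)+(1-\chi(u))(z-z^*).$$

Agent 1 chooses $u_1\in D_0$, agent 2 chooses $(u_2,z)\in D_0\times D$, and agent 3 chooses $w\in D$. The payoff is $A(x)=z$, and the costs are
$$\begin{aligned}
\Xi_1&=u_1+\tfrac12|u_1|^2\mathbb 1,\\
\Xi_2&=u_2+\tfrac12\big(|u_2|^2+|z-w|^2\big)\mathbb 1,\\
\Xi_3&=\tfrac12|w-z+G(u,z)|^2\mathbb 1.
\end{aligned}$$
Properties 1 and 2 hold.

Let $e\in\mathcal E$ and $b:=-QB\in E$, and suppose the perturbed problem has an equilibrium. Its market is $L=\operatorname{span}\{\mathbb 1,z-b\}$. By (11), the minimization in (10) separates over $u_1,u_2,z,w$. It gives (12) for each $u_i$ with endowment $e_i$, and
$$z=w=\operatorname{proj}_D\big(z-G(u,z)\big).$$

If $z=b$, then $L=\mathbb R\mathbb 1$ and $u\in U_0$. So $G(u,z)=z-z^*$ and $z=z^*\notin E$, a contradiction.

If $z\ne b$, let $\ell=\mathbb R(z-b)$. Then $u\in U_1$ and $G(u,z)=g(\ell,z)$. Since $b\in(z+\ell)\cap E$, Lemma 6 gives $b=z$, again a contradiction.

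So there is no equilibrium on the compact set $\mathcal E\times\{B\in\mathbb B:-QB\in E\}$. The second factor omits a volume of at most $2\operatorname{area}(D_0\setminus E)$ from $\mathbb B$. Taking $\mathcal E$ and $E$ large enough gives property 3. ∎

## Appendix A

**Two published theorems.** The first is the fixed point theorem used in Lemma 4.

**Theorem 5** (see [10, 11]). *Let $C$ be a nonempty compact convex set in a Euclidean space. Let $f:C\times\mathbb G\to C$ and $a_1,\dots,a_J:C\times\mathbb G\to\mathbb R^m$ be continuous. Then there is $(x,\ell)$ with $f(x,\ell)=x$ and $a_j(x,\ell)\in\ell$ for every $j$.*

The second is the consequence of [4, Theorem 6.6] stated as example (1) in the introduction of that paper, applied to the graph of the zero function.

**Theorem 6** (Chang and Csörnyei). *A line can be moved continuously in the plane through positions $\lambda_t$, $0\le t\le1$, turning through $360^\circ$, so that for suitable points $q_t\in\lambda_t$ the set $\bigcup_t(\lambda_t\setminus\{q_t\})$ has Lebesgue measure zero.*

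**Proof of Lemma 6.** Represent the line $\{z:\nu^\top z=h\}$ by the point $\lambda=(\nu,h)$ of the cylinder $\Lambda=S^1\times\mathbb R$. The points $\lambda$ and $-\lambda$ represent the same line.

*Step 1: a closed curve of lines.* Represent the motion in Theorem 6 by a continuous path $(\nu_t,h_t)$. Choose $t_0<t_1$ with $\nu_{t_0}$ and $\nu_{t_1}$ linearly independent. The wedge
$$\{z:\ \nu_{t_0}^\top z<h_{t_0},\ \ \nu_{t_1}^\top z>h_{t_1}\}$$
contains a closed unit disc. After translating the motion, we may take this disc to be $D_0$. Then $h_{t_0}>1$ and $h_{t_1}<-1$.

Follow the path from $t_0$ to $t_1$, and continue it within the path connected set $\{h<-1\}$ to $-\lambda_{t_0}$. The added lines miss $D_0$. This path, followed by its negative, is a closed curve $\gamma$ in $\Lambda$ with compact image $\Gamma=-\Gamma$. Along each half, $\nu$ turns through the same odd multiple of $\pi$. So $\nu$ winds an odd number $n_0$ of times along $\gamma$.

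By inner regularity there is a compact set $E\subset D_0$, disjoint from the null set of Theorem 6, with $\operatorname{area}(D_0\setminus E)<\varepsilon$. Every line of $\Gamma$ meets $E$ in at most one point.

*Step 2: an odd function with zero set $\Gamma$.* Identify $\Lambda$ with $\mathbb C\setminus\{0\}$ by $(\nu,h)\mapsto\xi=\exp(h)\nu$. For $\lambda\notin\Gamma$, let $n(\lambda)$ be the winding number of $\gamma$ about $\xi$. This number is locally constant. It equals $0$ for large positive $h$ and $n_0$ for large negative $h$.

Negation on $\Lambda$ becomes the map $\xi\mapsto-1/\bar\xi$, which only shifts the parameter of $\gamma$. The identity
$$-\frac1{\bar\gamma}+\frac1{\bar\xi}=\overline{\left(\frac{\gamma-\xi}{\gamma\,\xi}\right)}$$
therefore gives $n(-\lambda)=n_0-n(\lambda)$.

Put $\sigma(\lambda):=(-1)^{n(\lambda)}\operatorname{dist}(\lambda,\Gamma)$ off $\Gamma$ and $\sigma:=0$ on $\Gamma$, using the Euclidean distance on $\Lambda\subset\mathbb R^3$. Then $\sigma$ is continuous and odd, its zero set is $\Gamma$, and $\sigma(\nu,h)-h$ is bounded.

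*Step 3: a continuous field.* For each $\lambda\in\Gamma$ that meets $E$, let $a(\lambda)$ be the point of intersection. This map is even and has a compact graph, so it is continuous on a compact domain. By Tietze's theorem and symmetrization, it extends to a bounded, continuous, even map $a:\Lambda\to H$.

For $\ell\in\mathbb P^1$ with unit normal $\nu$, set
$$g^0(\ell,z):=\sigma(\lambda)\nu+\operatorname{proj}_\ell\big(z-a(\lambda)\big),\qquad\lambda=(\nu,\nu^\top z).$$
This expression does not depend on the sign of $\nu$, and it is continuous.

Suppose $g^0(\ell,z)=0$. The two terms are orthogonal, so both vanish. In particular $\lambda\in\Gamma$. If the line $z+\ell$ meets $E$, it does so only at $a(\lambda)$. In that case $z-a(\lambda)\in\ell$, and the vanishing of the second term gives $z=a(\lambda)$. Thus

$$g^0(\ell,z)=0\quad\Longrightarrow\quad(z+\ell)\cap E\subset\{z\}.\tag{13}$$

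The difference
$$g^0(\ell,z)-z=(\sigma(\lambda)-\nu^\top z)\nu-\operatorname{proj}_\ell a(\lambda)$$
is bounded. We can therefore choose a disc $D$ of radius greater than $1$, centered at $0$, such that $z^\top g^0(\ell,z)>0$ for all $z\in\partial D$ and all $\ell$.

*Step 4: smoothing.* Let $O$ be the open subset of $\mathbb P^1\times H$ where $g^0\ne0$. For each $q\in O$ choose a smooth, compactly supported function $\chi_q\ge0$ that is positive at $q$ and is supported where $g^0(q)^\top g^0>0$. Countably many of the sets $\{\chi_{q_k}>0\}$ cover $O$. Put
$$g:=\sum_kc_k\,\chi_{q_k}\,g^0(q_k),$$
where $c_k>0$ is so small that the $k$th term has $C^k$ norm at most $2^{-k}$. Then $g$ is $C^\infty$, and $g^\top g^0>0$ on $O$.

If $z=\operatorname{proj}_D(z-g(\ell,z))$, then $g(\ell,z)=-tz$ for some $t\ge0$, with $t=0$ unless $z\in\partial D$. In either case $g^\top g^0\le0$ at $(\ell,z)$. Hence $g^0(\ell,z)=0$, and (13) completes the proof. ∎

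## References

[1] I. Abada, G. de Maere d'Aertrycke, and Y. Smeers, *On the multiplicity of solutions in generation capacity investment models with incomplete markets: A risk-averse stochastic equilibrium approach*, Math. Program., 165 (2017), pp. 5–69.

[2] M. Anthropelos and G. Žitković, *Partial equilibria with convex capital requirements: Existence, uniqueness and stability*, Ann. Finance, 6 (2010), pp. 107–135.

[3] L. Blume and W. R. Zame, *The algebraic geometry of competitive equilibrium*, in Economic Theory and International Trade, Springer, Berlin, 1992, pp. 53–66.

[4] A. Chang and M. Csörnyei, *The Kakeya needle problem and the existence of Besicovitch and Nikodym sets for rectifiable sets*, Proc. Lond. Math. Soc., 118 (2019), pp. 1084–1114; arXiv:1609.01649.

[5] A. S. Cherny, *Equilibrium with Coherent Risk*, arXiv:math/0605051, 2006.

[6] L. van den Dries and C. Miller, *Geometric categories and o-minimal structures*, Duke Math. J., 84 (1996), pp. 497–540.

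[7] D. Duffie and W. Shafer, *Equilibrium in incomplete markets: I. A basic model of generic existence*, J. Math. Econom., 14 (1985), pp. 285–300.

[8] M. Ferris and A. Philpott, *Dynamic risked equilibrium*, Oper. Res., 70 (2022), pp. 1933–1952.

[9] O. D. Hart, *On the optimality of equilibrium when the market structure is incomplete*, J. Econom. Theory, 11 (1975), pp. 418–443.

[10] M. D. Hirsch, M. Magill, and A. Mas-Colell, *A geometric approach to a class of equilibrium existence theorems*, J. Math. Econom., 19 (1990), pp. 95–106.

[11] S. Y. Husseini, J.-M. Lasry, and M. J. P. Magill, *Existence of equilibrium with incomplete markets*, J. Math. Econom., 19 (1990), pp. 39–67.

[12] R. C. James, *Characterizations of reflexivity*, Studia Math., 23 (1964), pp. 205–216.

[13] I. Khajepour, G. Pritchard, D. Ralph, and G. Zakeri, *On Monotone Completion of Risk Markets: Limit Results for Incomplete Risk Markets*, arXiv:2504.18436, 2025.

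[14] G. de Maere d'Aertrycke, A. Ehrenmann, D. Ralph, and Y. Smeers, *Risk Trading in Capacity Equilibrium Models*, EPRG Working Paper 1720, University of Cambridge, 2017.

[15] G. de Maere d'Aertrycke and Y. Smeers, *Liquidity risks on power exchanges*, Math. Program., 140 (2013), pp. 381–414.

[16] H. Nikaidô and K. Isoda, *Note on non-cooperative convex games*, Pacific J. Math., 5 (1955), pp. 807–815.

[17] D. Ralph and Y. Smeers, *Risk trading and endogenous probabilities in investment equilibria*, SIAM J. Optim., 25 (2015), pp. 2589–2611.

[18] R. T. Rockafellar, *Conjugate Duality and Optimization*, SIAM, Philadelphia, 1974.

[19] A. Ruszczyński and A. Shapiro, *Optimization of convex risk functions*, Math. Oper. Res., 31 (2006), pp. 433–452.

[20] J. Werner, *Arbitrage and the existence of competitive equilibrium*, Econometrica, 55 (1987), pp. 1403–1418.
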